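# Optimal Assume-Guarantee Bounds Are Computable

Claude

*Autonomous unpublished manuscript*

## Abstract

In assume-guarantee reinforcement learning (RL), each component of a network is trained alone in a game against its neighbors. The values of these games are then combined into a lower bound on the probability that the network meets its specification. We show that the *best* bound that follows from the local values is computable, for every network topology and every ω-regular specification. When each component guarantees a linear temporal logic (LTL) formula with a given probability, the bound is a minimum of finitely many multilinear polynomials, and deciding it is 2EXPTIME-complete. When contracts involve expected rewards or probabilistic assumptions, the bound can be computed to any precision. The proofs rest on a representation theorem: a component that meets a contract with probability $p$ is equivalent to one that tosses a coin of bias $p$ at the start and, on heads, cannot violate the contract. The local games must be turn-based: for concurrent games, the best bound cannot even be approximated. As applications, we lift every sound classical assume-guarantee rule to stochastic networks and determine the exact worst-case risk of cascading failure.

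## 1 Introduction

Synthesizing controllers for a network with limited communication is undecidable in general (Pnueli and Rosner 1990). Kazemi et al. (2024) avoid this obstacle by giving each component a contract and using RL to maximize the probability of meeting it against adversarial neighbors. They then multiply the resulting values. Training therefore leaves one number per component. *What exactly do these numbers guarantee about the network?* We answer this question with an algorithm that computes the strongest valid guarantee.

Consider an $\ell\times\ell$ grid of traffic lights. Suppose each has learned, with probability $1-\varepsilon$, to avoid congestion as long as at most one of its neighbors has been congested. We want to rule out gridlock. The product $(1-\varepsilon)^{\ell^2}$ becomes useless once $\ell$ is much larger than $\varepsilon^{-1/2}$. We show that the same local values rule out gridlock up to $\ell=\exp((\pi^2/18+o(1))/\varepsilon)$, and no further.

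The optimal bound is an infimum over all components that satisfy the contracts. These may have infinite memory, randomize forever, and observe different parts of the network. Finding the infimum is thus a constrained control problem with partial observation and an infinite horizon, and such problems are usually undecidable (Madani, Hanks, and Condon 2003). This one is solvable because a contract checked in a turn-based game can force a component to use only a little randomness. It suffices to consider components that choose among a bounded number of deterministic strategies, and those can be analyzed with tree automata.

The closest approaches are the product rule of Kazemi et al. (2024) and the proof rules of Kwiatkowska et al. (2013). They give sufficient conditions for particular patterns of contracts. To our knowledge, no earlier method computes the optimal conclusion from temporal probabilistic contracts on networks with feedback.

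**Contributions.**

1. We prove that a component satisfying a Borel contract with probability $p$ is, with probability $p$, a deterministic component that always satisfies it (Theorem 1). This gives an exact formula for the optimal bound (Theorem 2).
2. We show that the product rule holds for all local values exactly when the corresponding classical rule is sound (Corollary 3). This includes full LTL, which Kazemi et al. leave for future work.
3. We prove that, for reward contracts, boundedly many coin tosses suffice up to a small error, regardless of the horizon, the alphabets, and the network (Theorem 4).
4. We obtain our main result: the optimal bound is computable (Theorem 7). It is not approximable if the local games are concurrent (Theorem 8).
5. We derive exact guarantees for cascading failures in room-temperature and traffic networks.

The longer proofs are in the appendices.

## 2 Problem Statement

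All alphabets are finite and nonempty. We write $Z^*$ and $Z^\omega$ for the finite and infinite words over $Z$, and $\varnothing$ for the empty word.

### 2.1 Networks of Stochastic Components

A component has an output alphabet $X$ and an input alphabet $Y$. In each round it emits an output and then receives an input. A *history* is a word $h\in(X\times Y)^*$, and a *play* is a word in $(X\times Y)^\omega$. We write $h_t$ for the first $t$ rounds of a play.

**Definition 1 (Behaviors and environments).** A *behavior* $\sigma$ assigns a distribution $\sigma(\cdot\mid h)$ on $X$ to each history. An *environment* $\tau$ assigns a distribution $\tau(\cdot\mid h,x)$ on $Y$ to each history and current output. Together they induce a measure $\mathbb P^{\sigma,\tau}$ on plays.

The environment sees the current output, so the local game is *turn-based*, as in Kazemi et al. (2024).

**Definition 2 (Network).** A *network* is a directed graph on $[n]=\{1,\dots,n\}$ without self-loops, with an output alphabet $X_i$ at each vertex. The input alphabet of $i$ is $Y_i=\prod_{j\to i}X_j$. Given behaviors $\boldsymbol\sigma=(\sigma_1,\dots,\sigma_n)$, in each round the components draw their outputs independently given their histories, and then read the outputs of their in-neighbors. This induces a measure $\mathbb P^{\boldsymbol\sigma}$ on *traces* $w\in(\prod_iX_i)^\omega$. The play seen by component $i$ is $w|_i$.

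A network of Markov decision processes under local policies is a special case, with states as outputs.

The *weight* $\sigma[h]$ is the product of the probabilities that $\sigma$ gives to the outputs along $h$. Define $\tau[h]$ likewise from the inputs. For a history $h$ and a finite trace $u$,

$$\mathbb P^{\sigma,\tau}(h)=\sigma[h]\,\tau[h],\qquad \mathbb P^{\boldsymbol\sigma}(u)=\prod_i\sigma_i[u|_i].\tag{1}$$

We therefore identify behaviors with equal weights. By taking ratios, a nonnegative function $W$ on histories is the weight of a behavior if and only if $W(\varnothing)=1$ and

$$W(hxy)\text{ does not depend on }y,\qquad \sum_xW(hxy)=W(h).\tag{2}$$

A *mixture* of behaviors is obtained by averaging their weights. It is a behavior by (2). By (1), probabilities of Borel sets are affine in each behavior separately.

A *strategy* is a deterministic behavior, or equivalently a map $s:Y^*\to X$. Every behavior is a mixture of strategies: sample its output at every history independently in advance. The analogous facts hold for environments (Kuhn 1953). A strategy *enforces* a set $C$ of plays if its play lies in $C$ for every input sequence. Strategies $s_1,\dots,s_n$ generate a single trace $\mathrm{out}(s_1,\dots,s_n)$.

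### 2.2 Component Contracts

**Definition 3 (Contracts).** Let $C,A,G$ be Borel sets of plays, let $p,q\in[0,1]$, and let $f$ be a real Borel function on plays with finitely many values. A behavior $\sigma$ satisfies

- the *language contract* $(C,p)$ if $\mathbb P^{\sigma,\tau}(C)\ge p$ for all $\tau$;
- the *reward contract* $(f,c)$ if $\mathbb E^{\sigma,\tau}[f]\ge c$ for all $\tau$;
- the *conditional contract* $(A,p,G,q)$ if, for all $\tau$, $\mathbb P^{\sigma,\tau}(A)>p$ implies $\mathbb P^{\sigma,\tau}(G)\ge q$.

In a typical language contract, $C$ says that the guarantee holds if the assumption does. It is the reward contract with $f=\mathbf 1_C$. Conditional contracts are a synchronous version of the assume-guarantee triples of Kwiatkowska et al. (2013), with a strict inequality in the assumption. A contract is *regular* if its numbers are rational and its sets, or the level sets of $f$, are given ω-regular languages.

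### 2.3 Problem Definition

**Problem 1 (Optimal bound).** Given a network, one contract per component, and a Borel set $\phi$ of traces, find

$$\beta(\phi)=\inf\{\mathbb P^{\boldsymbol\sigma}(\phi):\text{each }\sigma_i\text{ satisfies its contract}\}.$$

An infimum or minimum over the empty set is $1$. A rule that concludes $\mathbb P(\phi)\ge r$ from the contracts is sound exactly when $r\le\beta(\phi)$.

## 3 Optimal Assume-Guarantee Reasoning

We begin by describing all the behaviors that satisfy a language contract.

**Theorem 1 (One coin).** *Let $C$ be Borel and $0<p\le1$. A behavior $\sigma$ satisfies $(C,p)$ if and only if*

$$\sigma=p\,\sigma^++(1-p)\,\sigma^-,$$

*where $\sigma^+$ is a mixture of strategies that enforce $C$ and $\sigma^-$ is some behavior.*

The proof is in Appendix A. A component may take risks at infinitely many times, and its neighbors may influence which risks it takes. The theorem charges all of them to one coin, tossed before the neighbors act.

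Now let component $i$ have the language contract $(C_i,p_i)$. We assume $p_i>0$, since otherwise we can use the set of all plays with probability $1$. For $\kappa\in\{0,1\}^n$, put $\pi(\kappa)=\prod_ip_i^{\kappa_i}(1-p_i)^{1-\kappa_i}$.

**Theorem 2 (Exact formula).** *For every Borel specification $\phi$,*

$$\beta(\phi)=\min\sum_{\kappa\in\{0,1\}^n}\pi(\kappa)\,\mathbf 1\big[\mathrm{out}(s_1^{\kappa_1},\dots,s_n^{\kappa_n})\in\phi\big],\tag{3}$$

*where the minimum is over strategies $s_i^0,s_i^1$, $i\in[n]$, such that each $s_i^1$ enforces $C_i$.*

*Proof.* The sum takes finitely many values, so the minimum exists. For any admissible choice, the behaviors $p_is_i^1+(1-p_i)s_i^0$ satisfy the contracts, and the sum is their probability of satisfying $\phi$. Hence $\beta(\phi)$ is at most the minimum.

Conversely, let each $\sigma_i$ satisfy its contract, and decompose it by Theorem 1. Draw an enforcing strategy $s_i^1$ from $\sigma_i^+$ and a strategy $s_i^0$ from $\sigma_i^-$, all independently. By (1), $\mathbb P^{\boldsymbol\sigma}(\phi)$ is the expectation of the sum in (3). It is therefore at least the minimum. ∎

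### 3.1 Lifting Classical Proof Rules

Call $I\subseteq[n]$ *sufficient* if $\mathrm{out}(s_1,\dots,s_n)\in\phi$ whenever $s_i$ enforces $C_i$ for every $i\in I$. This notion involves no probabilities. It is what classical assume-guarantee rules establish, including circular rules for liveness (Abadi and Lamport 1995; McMillan 1999).

**Corollary 3.** *Let $I$ contain each $i$ independently with probability $p_i$. Then*

$$\beta(\phi)\ge\Pr(I\text{ is sufficient}).$$

*In particular, the product rule $\beta(\phi)\ge\prod_ip_i$ holds for all $p_1,\dots,p_n$ if and only if $[n]$ is sufficient.*

*Proof.* The indicator in (3) equals $1$ whenever $\{i:\kappa_i=1\}$ is sufficient. If $[n]$ is not sufficient, then $\beta(\phi)=0$ at $p_1=\dots=p_n=1$. ∎

Formula (3) can be strictly stronger. Suppose each of two components must output the bit $0$ in the first round with probability at least $1/2$, and $\phi$ asks that the two bits agree. The corollary gives $1/4$, while (3) gives $1/2$.

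### 3.2 Rewards and Probabilistic Assumptions

For the other contracts we use several coins. A behavior is *$K$-sparse* if it is a convex combination of at most $K$ strategies. Two behaviors are *$\delta$-close* if replacing one by the other in any network changes the probability of every Borel set by at most $\delta$.

**Theorem 4 (Few coins).** *Let $R\subseteq[0,1]$ consist of $m$ numbers, including $0$ and $1$, any two at least $\gamma$ apart. Let $f$ be Borel with values in $R$. Let $0\le c-\eta\le c\le1$, and suppose $[c-\eta,c)$ contains no element of $R$. If $\sigma$ satisfies $(f,c-\eta)$, then for every integer $L\ge1$ it is*

$$\Big(\frac\eta\gamma+\frac1{\gamma^2L}\Big)\text{-close}$$

*to a mixture of $2m^{3L}$-sparse behaviors, each of which satisfies $(f,c)$.*

The main case is $\eta=0$. The proof, in Appendix B, gives the component a hidden *promise* in $R$ that changes only through fair bets. A bounded martingale makes few jumps of size $\gamma$, and Theorem 1 removes all randomness between the jumps.

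**Lemma 5.** *Given a regular contract and a rational $\delta>0$, one can compute $K$ such that every behavior satisfying the contract is $\delta$-close to a mixture of $K$-sparse behaviors satisfying it.*

*Proof.* For a reward contract, rescale $f$ and $c$ into $[0,1]$ and apply Theorem 4 with $\eta=0$.

Consider a conditional contract $(A,p,G,q)$. If $p=1$ or $q=0$, it is vacuous and $K=1$ works. Otherwise, for $t\in[0,1]$ put

$$f_t=(1-t)\mathbf 1_G+t(1-\mathbf 1_A),\qquad c_t=(1-t)q+t(1-p)>0.$$

We claim that $\sigma$ satisfies the contract if and only if it satisfies $(f_t,c_t)$ for some $t$. As $\tau$ varies, the pairs $(\mathbb P^{\sigma,\tau}(A),\mathbb P^{\sigma,\tau}(G))$ form a convex set $Z$. The contract says that $Z$ misses the open quadrant $\{(a,g):a>p,\ g<q\}$. A separating linear function is bounded above on this quadrant, so after scaling it has the form $(1-t)g-ta$. This gives $(1-t)g+t(1-a)\ge c_t$ on $Z$. Conversely, that inequality fails throughout the quadrant. The claim follows.

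It remains to bound $K$ uniformly in $t$. Let $R_0=\{0,\frac12,1\}$. Choose a rational $0<\theta\le\min(\delta/8,1/2)$ such that $[c_r-2\theta,c_r)$ misses $R_0$ for each $r\in R_0$. Choose $L\ge2/(\theta^2\delta)$. Let $\sigma$ satisfy $(f_t,c_t)$.

- If $|t-r|\le\theta$ for some $r\in R_0$, then $|f_t-f_r|\le\theta$ and $|c_t-c_r|\le\theta$. So $\sigma$ satisfies $(f_r,c_r-2\theta)$. Apply Theorem 4 with $R=R_0$, $\gamma=\frac12$ and $\eta=2\theta$.
- Otherwise, apply it to $(f_t,c_t)$ with $R=\{0,t,1-t,1\}$, $\gamma=\theta$ and $\eta=0$.

In both cases the error is at most $\delta$, and the sparse behaviors satisfy the conditional contract by the claim. Thus $K=2\cdot4^{3L}$ works. ∎

### 3.3 Computing the Bound

Suppose each component $i$ has a tuple of strategies $\mathbf s_i=(s_i^k)_{k\in\mathcal K}$, where $\mathcal K=\{0,\dots,K-1\}$. We view $\mathbf s_i$ as a labeling of the tree $Y_i^*$ by $X_i^K$. The *success set* of these tuples is

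$$\{\kappa\in\mathcal K^n:\mathrm{out}(s_1^{\kappa_1},\dots,s_n^{\kappa_n})\in\phi\}.$$

**Lemma 6.** *Let $\mathcal B_1,\dots,\mathcal B_n$ be nondeterministic parity automata on these trees, let $\phi$ and its complement be given by Büchi automata, and let $U\subseteq\mathcal K^n$. It is decidable whether there are tuples $\mathbf s_i$ accepted by $\mathcal B_i$ whose success set is $U$.*

*Let $N=K^n$, and let $b$ bound the sizes of the automata and alphabets. Once the states of each $\mathcal B_i$ with nonempty language are known, the time is polynomial in $2^{nN^2}b^{(n+1)N}$.*

The proof is in Appendix C. We can now state the main result.

**Theorem 7 (The optimal bound is computable).**

1. *There is an algorithm that takes a network, regular contracts of any of the three kinds, an ω-regular $\phi$, and a rational $\varepsilon>0$, and returns $\beta(\phi)$ to within $\varepsilon$.*
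2. *For regular language contracts and ω-regular $\phi$, the bound is rational and can be computed exactly. If the $C_i$ and $\phi$ are LTL formulas, deciding $\beta(\phi)\ge r$ is 2EXPTIME-complete. If they are deterministic reachability or safety automata over explicit alphabets and $n$ is fixed, the time is polynomial.*

*Proof.* (1) Apply Lemma 5 to every contract with $\delta=\varepsilon/(2n)$, and let $K$ be the largest result. Define $\beta_K$ as in Problem 1, but over $K$-sparse behaviors only. Given behaviors that satisfy the contracts, replace them one at a time by the mixtures from Lemma 5. This changes the probability of $\phi$ by at most $n\delta$. By (1), the new probability is an average of numbers that are at least $\beta_K$. Hence

$$\beta(\phi)\le\beta_K\le\beta(\phi)+\varepsilon/2.$$

We now compute $\beta_K$. The *outcome* of a play is the value of $f$ for a reward contract, and the pair $(\mathbf 1_A,\mathbf 1_G)$ for a conditional contract. A deterministic environment, played against each strategy of a tuple $\mathbf s$, produces a vector of $K$ outcomes. The *type* of $\mathbf s$ is the set of all vectors produced in this way. There are finitely many types.

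Environments are exactly the mixtures of deterministic environments. So whether $\sum_k\lambda_ks^k$ satisfies the contract depends only on the type and on $\lambda$. For each type, the admissible probability vectors $\lambda$ are defined by an explicit first-order formula over the reals.

The tuples of a given type are definable in monadic second-order logic on $Y^*$. Indeed, the outcome of $s^k$ along a branch is an ω-regular property. Moreover, branches $(y^k)_{k\in\mathcal K}$ come from a common deterministic environment exactly when the following holds: whenever $y^k$ and $y^l$ split at a node, $s^k$ and $s^l$ differ at that node or at an ancestor. By Rabin's theorem, every such definable set of trees is recognized by an effectively constructible nondeterministic parity tree automaton (Rabin 1969; Thomas 1997).

Lemma 6 therefore lists all combinations of $n$ types and a success set $U$ that occur. The number $\beta_K$ is the minimum, over this list, of

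$$\inf_{\lambda_1,\dots,\lambda_n\text{ admissible}}\ \sum_{\kappa\in U}\prod_i\lambda_{i,\kappa_i}.$$

The first-order theory of the reals is decidable (Tarski 1951), so bisection finds $\beta_K$ to within $\varepsilon/2$.

(2) Take $K=2$. Let $\mathcal B_i$ run a deterministic parity automaton for $C_i$ on the play of $s_i^1$ along every branch. It accepts exactly when $s_i^1$ enforces $C_i$. By Theorem 2, $\beta(\phi)$ is the least value of $\sum_{\kappa\in U}\pi(\kappa)$ over the sets $U$ that pass the test of Lemma 6.

An LTL formula has a deterministic parity automaton with doubly exponentially many states and exponentially many priorities (Piterman 2006). The nonempty states of $\mathcal B_i$ are then found by solving a parity game in doubly exponential time. There are $2^{2^n}$ sets $U$, and each test takes doubly exponential time. For fixed $n$ and reachability or safety automata, all these steps take polynomial time.

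For hardness, it is 2EXPTIME-hard to decide whether some strategy enforces an LTL formula $\psi$ (Rosner 1992). Let component 2 supply the inputs of $\psi$ under a trivial contract. Let component 1 supply its outputs and a fresh proposition $e$, under the contract $(\psi\vee e,1)$. Put $\phi=e$, evaluated in the first round. If $\psi$ can be enforced, then $\beta(\phi)=0$. Otherwise every strategy enforcing $\psi\vee e$ sets $e$ in the first round, and $\beta(\phi)=1$ by (3). ∎

### 3.4 The Case of Concurrent Games

In a network, a component's neighbors do not see its current output before choosing their own. One could therefore check contracts only against *concurrent* environments, for which $\tau(\cdot\mid h,x)$ does not depend on $x$. Let $\beta^{\mathrm{conc}}$ be the resulting optimal bound. This small change destroys computability.

**Theorem 8.** *For no fixed $\varepsilon<1/2$ can $\beta^{\mathrm{conc}}(\phi)$ be computed to within $\varepsilon$. This holds already for two components with language contracts, where the contracts and $\phi$ are regular safety languages.*

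*Proof.* For every fixed $0<\alpha<1/2$, no algorithm distinguishes rational probabilistic finite automata that accept some word with probability above $1-\alpha$ from those that accept every word with probability at most $\alpha$ (Condon and Lipton 1989; Madani, Hanks, and Condon 2003). Take an automaton with alphabet $\Sigma$ and a common denominator $D\ge2$ for its probabilities. Regard it as a deterministic automaton that reads, with each letter, a uniformly random element of $[D]$.

Component 2 has no inputs and a trivial contract. In each round it outputs a letter of $\Sigma\cup\{\#\}$ and, optionally, a guess in $[D]$. Component 1 reads these and outputs an element of $[D]$. Its contract requires, with probability at least $1-1/D$, that the first guess, if any, differ from its output in that round.

The uniform behavior satisfies this contract against concurrent environments. Conversely, a behavior that satisfies it is uniform after every guess-free history $h$ of positive weight. Otherwise, an environment could supply the inputs of $h$ and then guess a most likely output. It would be right with probability at least $1/D$ after every history and more than $1/D$ after $h$.

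Let $\phi$ fail exactly when component 2 outputs a word of $\Sigma^*$ followed by $\#$, with no guess up to that point, and the automaton accepts that word when driven by the outputs of component 1. Since component 2 has no inputs, $1-\beta^{\mathrm{conc}}(\phi)$ is the supremum of the acceptance probabilities of words. Taking $\alpha<1/2-\varepsilon$ completes the proof. ∎

### 3.5 Putting the Results Together

For an ω-regular language contract on a finite component, local training is a turn-based stochastic parity game, to which model-free RL applies (Hahn et al. 2020). Raising $p_i$ can only raise $\beta(\phi)$. Maximizing each local value separately therefore maximizes the bound for every global specification at once.

Given valid lower bounds on the values of the learned policies, Theorem 7 returns the strongest guarantee without access to the component dynamics. Each polynomial in (3) is affine in each $p_i$ and takes values in $[0,1]$. So errors $\delta_i$ in positive local values change the guarantee by at most $\sum_i\delta_i$.

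## 4 Case Studies

The following examples are solved analytically.

### 4.1 Two Robots Waiting for Each Other

Each of two robots must reach its goal. Suppose each gets there in the first step with probability $\eta$, and otherwise moves there only after seeing the other arrive. Against any neighbor run that reaches the goal, a robot succeeds with probability $1$. Together they succeed with probability at most $2\eta$.

The unbounded-horizon product inequality stated by Kazemi et al. (2024) would give $1$ here, so it needs a side condition. Corollary 3 identifies that condition. The contracts $\lozenge\mathit{goal}_{3-i}\to\lozenge\mathit{goal}_i$ are not sufficient. The contracts

$$C_1=\lozenge\mathit{req}_1\wedge(\lozenge\mathit{goal}_2\to\lozenge\mathit{goal}_1),\qquad C_2=\lozenge\mathit{req}_1\to\lozenge\mathit{goal}_2$$

are sufficient, so both robots succeed with probability at least $p_1p_2$.

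### 4.2 Cascading Failures

Let each output include a failure bit, and let $F$ be the set of components that ever raise it. Give component $i$ a tolerance $k_i\ge0$. Its contract $C_i$ allows it to fail only after more than $k_i$ in-neighbors have failed in earlier rounds. For $J\subseteq[n]$, obtain $\overline J$ by repeatedly adding any $i$ that has more than $k_i$ in-neighbors in the current set.

**Proposition 9.** *Let $J$ contain each $i$ independently with probability $1-p_i$. For every family $\mathcal F\subseteq2^{[n]}$ closed under taking subsets,*

$$\beta(F\in\mathcal F)=\Pr(\overline J\in\mathcal F).$$

*Proof.* In (3), put $J=\{i:\kappa_i=0\}$. Induction on the rounds gives $F\subseteq\overline J$. Equality holds for every $\kappa$ if each $s_i^0$ fails immediately and each $s_i^1$ fails as soon as $C_i$ allows. ∎

The optimal bound can thus be estimated by sampling $J$, in time linear in the size of the graph per sample, plus one membership test for $\mathcal F$.

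### 4.3 Rooms on a Ring

Place $n\ge3$ rooms on a ring, where failure means leaving the allowed temperature range. Let $k_i=1$ and $p_i=1-\varepsilon$. Two adjacent rooms outside $J$ never enter $\overline J$. Hence a room lies in $\overline J$ exactly when it lies in $J$ or both its neighbors do. The optimal guarantee that a given room stays in range forever is $(1-\varepsilon)(1-\varepsilon^2)$, for every $n$.

### 4.4 Traffic Lights on a Grid

Take the $\ell\times\ell$ grid with $k_i=1$ and $p_i=1-\varepsilon$, and let gridlock mean that every intersection fails. Then $\overline J$ is the final set of two-neighbor bootstrap percolation. Holroyd (2003) proved that, as $\ell\to\infty$ and $\varepsilon\to0$, the probability that this set fills the grid tends to $0$ if $\limsup\varepsilon\ln\ell<\pi^2/18$, and to $1$ if $\liminf\varepsilon\ln\ell>\pi^2/18$. By Proposition 9, the optimal guarantee against gridlock tends to $1$ in the first case and to $0$ in the second. This is the threshold stated in the introduction.

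## 5 Related Work

Kwiatkowska et al. (2013) give asymmetric and circular proof rules for probabilistic automata, and Mertens, Quatmann, and Katoen (2026) extend them to uncertain models. Those automata may be asynchronous, whereas our networks are synchronous. Simulation-based rules are complete in the sense that every correct system admits some suitable assumption (Komuravelli, Păsăreanu, and Clarke 2012). Our question is different: the contracts are given, and we ask for all their consequences of the form $\mathbb P(\phi)\ge r$.

Delahaye and Caillaud (2008) obtain a product bound for contracts with disjoint probabilistic ports. Hampus and Nyberg (2022) give a method for proving decompositions of stochastic specifications correct. Bhardwaj, Singh, and Bhardwaj (2026) compute sharp bounds for acyclic pipelines from measured joint failure statistics. They allow dependent components, while we assume independent internal noise and allow feedback. Klukas and Neary (2026) use contracts for multi-agent RL with sequentially dispatched subtasks.

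Several of our tools come from elsewhere. For finitely many rounds, Theorem 1 is essentially the representation of random systems developed in cryptography by Lanzenberger and Maurer (2020), which builds on product theorems of Maurer, Pietrzak, and Renner (2007). Our infinite-horizon proof adapts the auxiliary game of Martin (1998). The mean-preserving rounding in Theorem 4 is the one used in dual quantization (Pagès and Wilbertz 2012), and tracking a promised value is a standard device in dynamic games. Sparse strategies for matrix games (Lipton and Young 1994) have supports that grow with the number of opposing strategies. Theorem 4 has no such dependence.

## 6 Conclusion

We showed that the strongest guarantee implied by local probabilistic contracts is computable on every network, and exactly so for language contracts. The reason is that a contract checked in a turn-based game constrains only a few coin tosses. Contracts checked in concurrent games can force infinitely many, and then no algorithm exists.

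Our results assume finite alphabets, independent internal noise, and one contract per component. We leave open whether reward and conditional contracts admit exact threshold decisions, and whether approximation remains possible with several unrelated contracts per component.

## Appendix A: Proof of Theorem 1

If $\sigma$ has the stated decomposition, then $\mathbb P^{\sigma,\tau}(C)\ge p$ for every $\tau$. For the converse, we first split off a smaller mass.

**Lemma 10.** *If $\sigma$ satisfies $(C,p)$ and $0<r<p$, then $\sigma=r\sigma'+(1-r)\sigma''$, where $\sigma'$ is a mixture of strategies that enforce $C$.*

*Proof.* Prover and Challenger play a game with positions $(h,z)$, where $z\in(0,1]$, starting at $(\varnothing,r)$. At $(h,z)$, Prover chooses $g:X\to[0,1]$ with

$$\sum_x\sigma(x\mid h)g(x)=z.$$

Challenger chooses $(x,y)$ with $g(x)>0$, and the game moves to $(hxy,g(x))$. Both players always have a legal move. Prover wins if the resulting play lies in $C$.

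In a perfect-information game with arbitrary discrete move sets and a Borel winning set, one player has a winning strategy (Martin 1975; Kechris 1995, Theorem 20.5).

*Challenger does not win.* Suppose $\chi$ is a winning strategy for Challenger, and fix $0<\delta<p-r$. We construct a deterministic environment $\tau$ and a set of *live* histories. Each live $h$ comes with a partial game that follows $\chi$ and ends at a position $(h,z(h))$. The empty history is live, with $z(\varnothing)=r$.

At a live $h$, let $u(x)$ be the infimum of $g(x)$ over the legal moves $g$ that $\chi$ answers with the output $x$. Put $u(x)=1$ if there is no such move. We claim that

$$\sum_x\sigma(x\mid h)u(x)\le z(h).\tag{4}$$

Otherwise $g=\theta u$ is legal for some $0<\theta<1$. The answer $x$ of $\chi$ then satisfies $g(x)>0$ and $u(x)\le g(x)=\theta u(x)$, which is impossible.

For each $x$ that answers some move, select such a move with $g(x)\le u(x)+\delta2^{-|h|-1}$. Let $\tau$ reply to $(h,x)$ with the input $y$ in the answer of $\chi$. Declare $hxy$ live, extend the partial game by these two moves, and put $z(hxy)=g(x)$. After any other output, let $\tau$ act arbitrarily, and declare all subsequent histories dead, with $z=1$.

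By (4),

$$\mathbb E^{\sigma,\tau}[z(h_{t+1})]\le\mathbb E^{\sigma,\tau}[z(h_t)]+\delta2^{-t-1}.$$

So a dead history is ever reached with probability at most $r+\delta$. A play that stays live follows $\chi$ and hence lies outside $C$. This gives $\mathbb P^{\sigma,\tau}(C)\le r+\delta<p$, a contradiction.

*Prover's strategy gives the decomposition.* Fix a winning strategy for Prover. A history $h$ lists Challenger's moves. If they are all legal, let $z(h)$ be the number they lead to, and otherwise let $z(h)=0$. Then $z(hxy)$ does not depend on $y$, and $\sum_x\sigma(x\mid h)z(hxy)=z(h)$. By (2),

$$\sigma'[h]=\frac{\sigma[h]\,z(h)}r,\qquad\sigma''[h]=\frac{\sigma[h]\,(1-z(h))}{1-r}$$

define behaviors, and $\sigma=r\sigma'+(1-r)\sigma''$.

Sample a strategy from $\sigma'$. There are countably many histories, so almost surely every history consistent with this strategy has positive $\sigma'$-weight. All its plays then follow Prover's winning strategy and lie in $C$. ∎

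To finish, we iterate the lemma. Put $a_j=p(1-2^{-j})$ and $\sigma_0=\sigma$. Suppose that

$$\sigma=\sum_{k=1}^jp2^{-k}\sigma_k'+(1-a_j)\sigma_j,$$

where each $\sigma_k'$ is a mixture of strategies enforcing $C$. Then $\sigma_j$ satisfies $C$ with probability at least $(p-a_j)/(1-a_j)$ against every environment. Applying Lemma 10 with $r$ equal to half this number gives the identity for $j+1$.

Let $\sigma^+=\sum_{k\ge1}2^{-k}\sigma'_k$. The function $W(h)=\sigma[h]-p\sigma^+[h]$ is nonnegative, satisfies (2), and has $W(\varnothing)=1-p$. If $p<1$, then $W/(1-p)$ defines $\sigma^-$. If $p=1$, then (2) forces $W=0$. ∎

## Appendix B: Proof of Theorem 4

**Step 1: A martingale below the value.** Let $\mathbb P_h^{\sigma,\tau}$ be the measure on plays obtained by starting after the history $h$. Put

$$v(h)=\inf_\tau\mathbb E_h^{\sigma,\tau}[f],\qquad v(hx)=\min_yv(hxy).$$

The environment can be chosen separately after each output, so $v(h)=\sum_x\sigma(x\mid h)v(hx)$.

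Define $z(\varnothing)=c-\eta$ and $z(hxy)=z(hx)=z(h)v(hx)/v(h)$, with value $0$ when $v(h)=0$. By induction,

$$0\le z(h)\le v(h),\qquad z(h)=\sum_x\sigma(x\mid h)z(hx).\tag{5}$$

Under any $\mathbb P_h^{\sigma,\tau}$ and for $t\ge|h|$, the number $v(h_t)$ is at most the conditional expectation of $f$ given $h_t$. These conditional expectations converge to $f$ almost surely, so

$$\limsup_tz(h_t)\le f\quad\text{almost surely}.\tag{6}$$

**Step 2: A promise with finitely many values.** For $z\in[0,1]$, let $\rho_z$ be the distribution with mean $z$ on the two consecutive elements of $R$ around $z$. It is a point mass when $z\in R$. Call a pair $(h,\xi)$ *possible* if $\rho_{z(h)}(\xi)>0$.

If $g$ is convex, then $z\mapsto\int g\,d\rho_z$ is its piecewise linear interpolant on $R$, which is also convex. By (5),

$$\int g\,d\rho_{z(h)}\le\int g\,d\nu_h,\qquad\text{where }\nu_h=\sum_x\sigma(x\mid h)\rho_{z(hx)}.$$

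Strassen's theorem (1965) says that when this inequality holds for all convex $g$, there is a coupling $(\xi,\xi')$ of the two distributions with $\mathbb E[\xi'\mid\xi]=\xi$. Given $\xi'$, draw $x$ with probability $\sigma(x\mid h)\rho_{z(hx)}(\xi')/\nu_h(\xi')$. This defines a kernel $Q_h(x,\xi'\mid\xi)$ on possible pairs such that

$$\sum_\xi\rho_{z(h)}(\xi)\,Q_h(x,\xi'\mid\xi)=\sigma(x\mid h)\,\rho_{z(hx)}(\xi'),\qquad\sum_{x,\xi'}Q_h(x,\xi'\mid\xi)\,\xi'=\xi.\tag{7}$$

Let $M$ be the machine that draws a hidden promise $\xi$ from $\rho_{c-\eta}$ and uses $Q_h$ to draw each output and the next promise. By (7) and induction, the joint weight of $(h,\xi)$ is $\sigma[h]\rho_{z(h)}(\xi)$. Thus $M$ has behavior $\sigma$. Also by (7), a transition of positive probability from a possible pair leads to a possible pair.

**Step 3: Bets.** Conditioned on $\xi'\ne\xi$, the mean of $\xi'$ is still $\xi$. Its conditional law is therefore a mixture of laws with mean $\xi$ on two points $a<\xi<b$. Explicitly, give the pair $(a,b)$ weight proportional to $(b-a)\Pr(\xi'=a)\Pr(\xi'=b)$.

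We can thus implement a round of $M$ by drawing a *move* of one of two kinds:

- An output $x$. The machine emits it and keeps its promise.
- A *bet* $(a,b,x_a,x_b)$, where $x_a$ and $x_b$ are drawn from the conditional laws of the output given $\xi'=a$ and $\xi'=b$. A fresh *toss* then sets $\xi'=b$ with probability $(\xi-a)/(b-a)$, and $\xi'=a$ otherwise. The machine emits $x_{\xi'}$.

There are finitely many moves.

**Step 4: No randomness between tosses.** A *phase* starts at a possible pair $(h,\xi)$ and lasts until the next bet. Regard it as a behavior whose outputs are moves and whose inputs lie in $Y$. Extend it arbitrarily after a bet or a move of probability zero. Let $D_{h,\xi}$ be the Borel set of its plays such that

1. every move up to and including the first bet has positive probability, and
2. if no bet occurs, the resulting extension of $h$ satisfies $f\ge\xi$.

We claim that the phase satisfies $(D_{h,\xi},1)$. The first condition holds almost surely. For the second, fix an environment for the phase. On bet-free histories it defines an environment $\tau$ for $\sigma$ after $h$. Let $\mu$ be the law of the phase restricted to bet-free plays, viewed as plays extending $h$.

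Keeping one term of the first sum in (7) gives, for every possible pair $(h',\xi)$,

$$Q_{h'}(x,\xi\mid\xi)\le\sigma(x\mid h')\,\frac{\rho_{z(h'x)}(\xi)}{\rho_{z(h')}(\xi)}.$$

Multiplying along an extension $h'$ of $h$, we get

$$\mu(h')\le\mathbb P_h^{\sigma,\tau}(h')\,\frac{\rho_{z(h')}(\xi)}{\rho_{z(h)}(\xi)}.$$

The last fraction is bounded, so $\mu$ has a density with respect to $\mathbb P_h^{\sigma,\tau}$. By martingale convergence, this density is almost surely at most $\liminf_t\rho_{z(h_t)}(\xi)/\rho_{z(h)}(\xi)$. If $f<\xi$, then $f$ is at most the predecessor of $\xi$ in $R$, and (6) gives $\rho_{z(h_t)}(\xi)\to0$ almost surely on this event. Hence $\mu(f<\xi)=0$, which proves the claim.

By Theorem 1, each phase is a mixture of strategies enforcing $D_{h,\xi}$. Draw one such strategy independently for each possible pair, and call the resulting table $\Theta$. A run starts at most one phase at any given pair. So taking the moves from this random table does not change the law of $M$.

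**Step 5: Stopping the bets.** From every possible pair $(h,\xi)$, some strategy enforces $f\ge\xi$. This is trivial for $\xi=0$. Otherwise let $a$ be the predecessor of $\xi$ in $R$. Then $v(h)\ge z(h)>a$, so

$$\mathbb P_h^{\sigma,\tau}(f\ge\xi)\ge v(h)-a>0\quad\text{for every }\tau.$$

Theorem 1 supplies the strategy. Fix one for each possible pair.

For a fixed table $\Theta$, define a behavior $\sigma_\Theta$ as follows. It draws its initial promise from $\rho_c$ and takes its moves from $\Theta$. After the $L$-th toss, it switches to the fixed strategy that enforces its current promise. Since $[c-\eta,c)$ misses $R$, the support of $\rho_c$ lies in that of $\rho_{c-\eta}$, so the initial pair is possible. We check the three required properties.

*The contract.* Against any environment, the promise is a bounded martingale with mean $c$. It changes at most $L$ times. Its final value is at most $f$, either by the definition of $D_{h,\xi}$ or by the switch. Hence $\sigma_\Theta$ satisfies $(f,c)$.

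*Sparsity.* Implement the $k$-th toss by comparing its bias with an independent uniform number in $[0,1]$. There are fewer than $m^3$ biases $(\xi-a)/(b-a)$, so it matters only which of at most $m^3$ intervals contains that number. The initial promise has at most two values. Hence $\sigma_\Theta$ is $2m^{3L}$-sparse.

*Closeness.* In any network, couple the mixture of the behaviors $\sigma_\Theta$ with $M$, using the same table, the same tosses, and the same randomness in the other components. The initial promises can be coupled to differ with probability at most $\eta/\gamma$. If they agree, the traces agree unless $M$ makes at least $L$ tosses.

The promise $\xi_t$ of $M$ is a martingale in $[0,1]$, and every toss changes it by at least $\gamma$. Therefore

$$\gamma^2\,\mathbb E[\text{number of tosses}]\le\sum_t\mathbb E\big[(\xi_{t+1}-\xi_t)^2\big]\le1.$$

By Markov's inequality, the traces differ with probability at most $\eta/\gamma+1/(\gamma^2L)$. ∎

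## Appendix C: Proof of Lemma 6

We construct a nondeterministic word automaton that reads $N$ traces $(w_\kappa)_{\kappa\in\mathcal K^n}$ in parallel. For each component $i$, it stores

- the partition of $\mathcal K^n$ according to the inputs that $i$ has received so far, and
- a state of $\mathcal B_i$ for each $\kappa$, equal within each class and initially the initial state.

Each class corresponds to one node of the tree $Y_i^*$.

In each round, for each $i$ and each class, the automaton guesses a transition of $\mathcal B_i$ from the stored state, all of whose successor states have nonempty language. This transition includes a label in $X_i^K$. For every $\kappa$ in the class, the automaton checks that the output of $i$ in $w_\kappa$ is entry $\kappa_i$ of that label. It then updates each stored state in the direction of the input read, and refines the partition.

It also runs on each $w_\kappa$ the Büchi automaton for $\phi$ if $\kappa\in U$, and the one for the complement otherwise. It accepts if all $N$ Büchi conditions and all $nN$ parity conditions hold.

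Suppose the required tuples exist. The traces they generate are accepted, by guessing transitions from accepting runs of the $\mathcal B_i$.

Conversely, an accepting run of the word automaton defines, for each $i$, consistent labels and a partial run of $\mathcal B_i$ on a union of at most $N$ branches. Every subtree leaving this union starts in a state with nonempty language. Fill it with an accepted tree and an accepting run. Every infinite branch either enters one of these subtrees or is one of the $N$ branches, so the completed run is accepting. The completed labelings are tuples $\mathbf s_i$ accepted by $\mathcal B_i$. The output checks give $w_\kappa=\mathrm{out}(s_1^{\kappa_1},\dots,s_n^{\kappa_n})$, so their success set is $U$.

The word automaton has at most $2^{nN^2}b^{(n+1)N}$ states and $b^{nN}$ letters. Its acceptance condition is a conjunction of parity and Büchi conditions, and hence a Streett condition. Emptiness of Streett automata is decidable in polynomial time, which gives the stated bound. ∎
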